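# Runaway FISTA: Stability of $l_0$ Sparse Linear Regression with Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simple way to accelerate the minimization of the $l_0$ penalized least squares criterion is to run FISTA with hard thresholding in place of soft thresholding. We prove that this algorithm can be unstable. For every step size up to the usual limit, there is a regression problem on which the iterates, started at zero, grow linearly with the iteration number while the criterion stays bounded. A matching upper bound holds for every regression matrix, and it shows that momentum bounded away from one always gives bounded iterates. We also prove that $1/2$ is the largest momentum for which convergence can be guaranteed.

## I. Introduction

Sparse regression explains a vector of observations by a few columns of a matrix, and is most useful when columns outnumber observations. The model is $y=Ax+\text{noise}$, where $A$ is $d\times m$ and $x$ is sparse. A standard estimator minimizes the $l_0$ Penalized Least Squares (PLS) criterion:

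$$F(x)=f(x)+\lambda\|x\|_0,\qquad f(x)=\tfrac12\|y-Ax\|^2,\qquad \lambda>0. \tag{1}$$

The penalty is bounded, so $F$ is bounded along the null space of $A$. When $d<m$, control of the criterion therefore gives no control of the iterates. We ask whether momentum can carry the iterates of a hard thresholding algorithm off to infinity, and if so, how fast.

### A. Previous Work

Marjanovic, Ulfarsson and Hero [1] introduced MIST, a momentum version of Iterative Hard Thresholding [2]. Their convergence theorem assumes bounded iterates. One of their benchmarks is FISTA [3] with hard thresholding, which they found to be strongly non-monotone, and they remarked that nothing guarantees its stability. That assumption and that remark prompted our question.

For convex problems with a minimizer, the iterates of FISTA are now known to converge [4], [5]. Non-convex results usually modify the algorithm. They add a monitor [6], a restart test [7] or dry friction [9], or they reduce the momentum when the support changes [8]. In [7] and [8], boundedness comes from a box constraint or a level-bounded loss, which excludes (1) with $d<m$. The inertial methods of [10], [11] need no safeguard, but their analysis assumes coercivity or boundedness. It also requires a momentum below $1/2$ that vanishes as the step size approaches $1/\|A\|^2$.

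Momentum methods are known to cycle [12] or diverge [13] on specially designed smooth functions. Such designs are unavailable for (1), where the loss is a convex quadratic and the penalty is fixed. We know of no earlier example of unbounded FISTA iterates for (1), and of no bound valid for all matrices and all momenta in $[0,1]$.

### B. Paper Contribution

We prove that $\|x_k\|\le C/(1-\max_{j<k}\alpha_j)$ for every matrix and all momenta $\alpha_j\in[0,1)$. For FISTA this gives $\|x_k\|=O(k)$. Our main result is that FISTA attains this growth, from $x_0=0$, however small the step size. The null space in the example has dimension two, which is the least possible. Finally, momentum at most $1/2$ gives convergence without any boundedness assumption, and no larger constant does.

Sections II and III contain the preliminaries and the algorithm. Section IV states the theorems, Section V describes the counterexamples, and Section VI concludes. All proofs are in the Appendix.

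### C. Notation

We write $v[i]$ for component $i$ of $v$, and $v[1,2]$ for the first two components. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|v\|_M^2=v^\top Mv$. The vector of ones is $\mathbf 1$ and the indicator function is $\mathbb I(\cdot)$. A *schedule* is a sequence $\alpha_k\in[0,1]$, $k\ge0$. For any sequence $\{v_k\}_{k\ge0}$ we put $v_{-1}=v_0$ and

$$\hat v_k=v_k+\alpha_k(v_k-v_{k-1}).$$

## II. Preliminaries

Let $\mu>0$ satisfy $\mu\ge\|A\|^2$, and put

$$M=I-A^\top A/\mu,\qquad b=A^\top y/\mu,\qquad \tau=\sqrt{2\lambda/\mu}.$$

The hard thresholding map $\mathcal H_\tau$ zeroes the components of modulus below $\tau$ and keeps those of modulus above $\tau$. Ties may be resolved either way. As in [1], completing the square gives:

$$\mathcal H_\tau(Mw+b)\in\arg\min_z\Big\{F(z)+\frac\mu2\|z-w\|_M^2\Big\}. \tag{2}$$

The following estimate controls every direction orthogonal to the null space.

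**Lemma 1.** Let $\theta\in[0,1)$, and let the scalars $z_k$ satisfy $z_{k+1}=\theta\hat z_k+g_k$. Then

$$E_k=\big((1-\theta)z_k^2+\theta(z_k-z_{k-1})^2\big)^{1/2}$$

satisfies $E_{k+1}\le\sqrt\theta\,E_k+|g_k|$.

## III. The Algorithm

Given a schedule and a starting point $x_0$, we study the iteration:

$$u_{k+1}=\hat x_k-\frac1\mu\nabla f(\hat x_k)=M\hat x_k+b,\qquad x_{k+1}=\mathcal H_\tau(u_{k+1}). \tag{3}$$

We call $r_k=x_k-u_k$ the *kick* at step $k$. It satisfies:

$$|r_k[i]|\le\tau,\qquad r_k[i]\ne0\ \Rightarrow\ x_k[i]=0. \tag{4}$$

FISTA uses $\alpha_0=0$ and $\alpha_k=(t_k-1)/t_{k+1}$, where $t_1=1$ and $t_{k+1}=\frac12+\sqrt{t_k^2+1/4}$. We say that a schedule is of *FISTA type* if, for some $a\ge1$,

$$1/a\le k(1-\alpha_k)\le a\qquad\text{for all }k\ge1. \tag{5}$$

**Remark 1.** Since $\frac12\le t_{k+1}-t_k\le1$, FISTA has $\frac{3}{2(k+1)}\le1-\alpha_k\le\frac4{k+2}$ for $k\ge1$. So it satisfies (5) with $a=4$, and $\sum_{j\ge k}\alpha_k\cdots\alpha_j<\infty$ for every $k$.

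## IV. Stability Analysis

The first theorem limits the growth of the iterates.

**Theorem 1.** There is a constant $C$, depending only on $A,y,\lambda,\mu,x_0$, such that for every schedule and every $k\ge1$:

$$F(x_k)\le C,\qquad \|x_k-x_{k-1}\|\le C,\qquad \Big(1-\max_{j<k}\alpha_j\Big)\|x_k\|\le C.$$

If $\dim\ker A\le1$, the iterates of FISTA are bounded.

Since $C$ does not depend on the schedule, the momenta may be chosen adaptively. In particular, capping the momentum below one, or restarting FISTA at fixed intervals, always gives bounded iterates. Our main theorem shows that without such a precaution the growth bound is attained.

**Theorem 2.** Fix a schedule of FISTA type and any $h\in(0,1]$. There exist an $(m-2)\times m$ matrix $A$ of full row rank with $\|A\|^2=h$, and a vector $y$, such that (3) with $\lambda=\frac12$, $\mu=1$ and $x_0=0$ satisfies:

$$\liminf_{k\to\infty}\frac{\|x_k\|}{k}>0.$$

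The same holds for all $(y',\lambda',\mu',x_0')$ in a neighborhood of $(y,\frac12,1,0)$.

Here $h$ is the ratio of the step size $1/\mu$ to its usual limit $1/\|A\|^2$. The next theorem shows that guaranteed convergence is lost well before guaranteed boundedness.

**Theorem 3.**

(i) If $\mu>\|A\|^2$ and $\alpha_k\le\frac12$ for all $k$, then $x_k$ converges to a local minimizer of (1).

(ii) Fix a schedule with $\liminf\alpha_k>\frac12$. There exist a square matrix $A$, with $\|A\|=1$ and condition number as close to one as desired, and a vector $y$ with the following property. For all $(A',y',\lambda',\mu',x_0')$ near $(A,y,\frac12,1,0)$, the supports of $x_k$ and $x_{k+1}$ differ for every $k\ge1$.

Part (i) combines Theorem 1 with an energy function of the kind used in [10], [11]. Theorem 1 rests on the next lemma, whose inductive proof is in the spirit of the boundedness theorems for the perceptron [14] and for products of projections [15]. Its hypothesis is imposed only somewhere *between* two kicks, which lets us apply it to velocities as well as positions.

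**Lemma 2.** Given vectors $p_1,\dots,p_m$, there is a constant $K$ with the following property. Suppose a finite or infinite sequence satisfies

$$z_k=\beta_kz_{k-1}+\sum_ic_k[i]\,p_i,\qquad \beta_k\in[0,1],\quad |c_k[i]|\le R.$$

Suppose also that whenever $k<l$ and $c_k[i]c_l[i]\ne0$, some $j\in[k,l]$ has $|p_i^\top z_j|\le R$. Then $\|z_k\|\le\|z_0\|+KR$ for all $k$.

## V. The Construction

We first produce the desired behavior in a small system with a time-varying input. We then add variables that generate this input themselves. Throughout, the schedule is fixed and $\tau=1$.

### A. Generating an Input

A *system* consists of a symmetric matrix $0\preceq M\preceq I$ and a bounded input $\{b_k\}$ with $Pb_k=0$, where $P$ is the orthogonal projector onto $\ker(I-M)$. For $\zeta\in(0,1]$, a *$\zeta$-orbit* is any sequence with $\|x_0\|\le\zeta$ and

$$u_{k+1}=M\hat x_k+b_k+e_k,\qquad x_{k+1}=\mathcal H_1(u_{k+1}),\qquad \|e_k\|\le\zeta,\quad Pe_k=0. \tag{6}$$

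Any initial segment satisfying (6) extends to a $\zeta$-orbit. By (4) and Lemma 1, applied in an eigenbasis of $M$:

$$(I-P)x_k\text{ is bounded, uniformly over }k\text{ and over all orbits of the system.} \tag{7}$$

Fix an open interval $\mathcal I\subset(0,1)$. A system is *admissible* if all eigenvalues of $M$ other than $1$ lie in $\mathcal I$, and *strict* if also $P=0$.

A real sequence $\{o_k\}$ is *realizable* if, for every $\epsilon>0$, there are a strict system with constant input, an affine function $\ell$ and a $\zeta>0$ such that

$$\sup_k|\ell(\hat x_k)-o_k|\le\epsilon$$

along every $\zeta$-orbit. Taking direct sums shows that the realizable sequences form a linear space. This space contains the constants and is closed under uniform limits.

**Lemma 3.** Let $(M,\{b_k\})$ be admissible, let each component of its input be realizable, and let $\zeta\in(0,1]$. There are an admissible system $(\tilde M,\tilde b)$ with constant input and a $\tilde\zeta>0$ such that:

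- $\ker(I-\tilde M)=\ker(I-M)\times\{0\}$;
- the leading block of every $\tilde\zeta$-orbit is a $\zeta$-orbit of $(M,\{b_k\})$.

Consequently, realizable inputs may be used in place of constant ones when proving that a sequence is realizable.

**Lemma 4.** (a) Every convergent sequence is realizable. (b) If $\alpha_k\to1$ and $\sup\mathcal I=1$, every periodic sequence of odd period is realizable.

### B. Two Driven Systems

**Lemma 5.** Assume (5) and let $\theta\in(0,1)$. There is a system in $\mathbb R^6$, with $M=P+\theta(I-P)$ and $\operatorname{rank}P=2$, whose $\zeta$-orbits all satisfy $\liminf\|x_k\|/k>0$ when $\zeta$ is small. Its input is the sum of a sequence of odd period and a sequence tending to zero.

The mechanism recalls the Fermi–Ulam model of a ball between moving walls [16]. The null space is a plane, and the lines on which components 1 and 2 vanish bound a narrow wedge in it. When the iterate reaches a wall, thresholding captures it, and the periodic input sends it back at a fixed speed. Each bounce pushes it further from the apex. The flights grow longer, but the friction $1-\alpha_k$ decays at the rate needed for every flight to be completed.

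**Lemma 6.** Assume $\liminf\alpha_k>\frac12$ and let $\mathcal I=(0,\epsilon_0)$. There is a strict system with eventually constant input whose $\zeta$-orbits, for small $\zeta$, have different supports at steps $k$ and $k+1$ for every $k\ge1$.

Here hard thresholding imitates a binary threshold network [17]. The network travels around a regular polygon, as do the heavy-ball cycles of [12].

## VI. Conclusion

For the $l_0$ PLS criterion, momentum at most $1/2$ guarantees convergence, and momentum bounded away from one guarantees boundedness. The FISTA schedule guarantees neither. Its iterates can grow linearly, and no faster, while the criterion stays bounded.

These are worst-case results in exact arithmetic. The matrix in Theorem 2 is large and specially structured, and we have not shown that it may be perturbed. Whether escape can occur with positive probability for a Gaussian matrix remains open.

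## VII. Appendix

**Proof of Lemma 1:** If $g_k=0$, expanding the squares gives

$$E_{k+1}^2=\theta\big[(1-\theta)z_k^2+\theta\alpha_k^2(z_k-z_{k-1})^2\big]\le\theta E_k^2.$$

The term $g_k$ adds a vector of norm $|g_k|$ to $\big(\sqrt{1-\theta}\,z_{k+1},\ \sqrt\theta\,(z_{k+1}-z_k)\big)$. ∎

**Proof of Lemma 2:** By scaling, take $R=1$. Let $G=\sum_i\|p_i\|$ and $D(k,l)=z_l-\beta_{k+1}\cdots\beta_lz_k$. Then $\|D(k-1,k)\|\le G$, and

$$\|D(k,l)\|\le\|D(k,j)\|+\|D(j,l)\|\qquad(k\le j\le l).$$

Call $i$ *active* at step $j$ if $c_j[i]\ne0$. We show by induction on $n$ that $\|D(k,l)\|\le K_n$ whenever at most $n$ indices are active in $(k,l]$. We can take $K_0=0$, and the case $n=m$ is the lemma.

Let $J$ be the set of indices active in $(k,l]$, with $|J|=n$. Call a subinterval *short* if some $i\in J$ is active in it at most twice. Deleting those steps leaves at most three intervals, each with fewer than $n$ active indices. So $\|D\|\le K'=3K_{n-1}+2G$ on every short interval.

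Suppose $(k,l]$ is not short. Let $s$ be the first time by which each $i\in J$ has been active twice since $k$. Then $(k,s]$ is short. For $t\in[s,l]$, take the smallest interval ending at $t$ in which each $i\in J$ is active at least twice. It is also short, and for each $i\in J$ it contains a time $j$ with $|p_i^\top z_j|\le1$. Hence

$$|p_i^\top z_t|\le1+GK'\qquad(i\in J).$$

The projection of $z_t$ onto $\operatorname{span}\{p_i:i\in J\}$ therefore has norm at most some $K''$, which we can take to be the same for all $J$ of size $n$. Since $D(s,l)$ lies in this span, $\|D(s,l)\|\le2K''$. So $K_n=K'+2K''$ works. ∎

**Proof of Theorem 1:** Let $P$ project orthogonally onto $\ker A$. Put $n_k=Px_k$ and $v_k=n_k-n_{k-1}$. By (4) and Lemma 1, $\|x_k-n_k\|\le C_0$ for every schedule. This bounds $F(x_k)$, and gives:

$$v_k=\alpha_{k-1}v_{k-1}+Pr_k,\qquad r_k[i]\ne0\ \Rightarrow\ |n_k[i]|\le C_0. \tag{8}$$

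We apply Lemma 2 twice, taking the $p_i$ to be the columns of $P$. Note that $p_i^\top z=z[i]$ for $z\in\ker A$.

*Velocity.* If $r_k[i]r_l[i]\ne0$ with $k<l$, then $|\sum_{j=k+1}^lv_j[i]|\le2C_0$. If all the terms have the same strict sign, each has modulus at most $2C_0$. Otherwise some term vanishes, or $v_{j-1}[i]v_j[i]<0$ for some $j\in(k+1,l]$. In the last case (8) gives $|v_j[i]|\le\|Pr_j\|\le\tau\sqrt m$. So Lemma 2 gives $\|v_k\|\le C_1$, which proves the second bound.

*Position.* Fix $N$ and suppose $\bar\alpha=\max_{j<N}\alpha_j<1$. Define $\ell_N=0$ and $\ell_{k-1}=\alpha_{k-1}(1+\ell_k)$, so that $1+\ell_k\le1/(1-\bar\alpha)$. By (8), the vectors $z_k=n_k+\ell_kv_k$ satisfy

$$z_k=z_{k-1}+(1+\ell_k)Pr_k,\qquad z_0=n_0,\quad z_N=n_N.$$

When $r_k[i]\ne0$ we have $|z_k[i]|\le C_0+\ell_kC_1$. Lemma 2 with $R=(\tau+C_0+C_1)/(1-\bar\alpha)$ proves the third bound.

*Small null spaces.* The case $P=0$ is immediate. Otherwise write $n_k=s_kn$, where the unit vector $n$ spans $\ker A$. By (8), $Pr_k\ne0$ implies $|s_k|\le C_2$. If $s_k$ is unbounded, some $k$ has

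$$|s_k|>\max\{|s_{k-1}|,\ C_2+\tau\sqrt m\}.$$

Then $|s_{k+1}|>C_2$, so $Pr_{k+1}=0$ and the motion continues outward. By induction $Pr_j=0$ for all $j>k$. By Remark 1 the sequence $s_j$ then converges, a contradiction. ∎

**Proof of Lemma 3:** By taking a direct sum, we obtain a strict system $(M',b')$ with constant input, a matrix $\Gamma$, a vector $\gamma$ and a $\zeta'>0$ such that

$$\|\gamma+\Gamma\hat z_k-b_k\|\le\zeta/2$$

along all its $\zeta'$-orbits $\{z_k\}$. Multiplying by $I-P$, we may assume $P\Gamma=0$ and $P\gamma=0$. Take $K$ copies $z^1,\dots,z^K$ and define $(\tilde M,\tilde b)$ by the affine map

$$x\mapsto Mx+\gamma+\frac1K\sum_l\Gamma z^l,\qquad z^l\mapsto M'z^l+b'+\frac1K\Gamma^\top x.$$

The matrix $\tilde M$ is symmetric and fixes $\operatorname{ran}P\times\{0\}$ pointwise, and $\tilde b$ is orthogonal to this subspace. On the orthogonal complement, $\tilde M$ is within $\|\Gamma\|/\sqrt K$ of a block diagonal matrix whose eigenvalues form a fixed finite subset of $\mathcal I$. So for large $K$ the system is admissible and has the stated kernel.

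By (7), $\|\Gamma^\top\hat x_k\|\le C$ along all $\zeta$-orbits of $(M,\{b_k\})$. Take also $K\ge2C/\zeta'$, and put $\tilde\zeta=\frac12\min\{\zeta,\zeta'\}$. Along any $\tilde\zeta$-orbit, simultaneous induction on $k$ shows that $x$ follows a $\zeta$-orbit and each $z^l$ follows a $\zeta'$-orbit. ∎

**Proof of Lemma 4:** (a) Fix $\theta\in\mathcal I$. For $j\ge1$ define the bounded scalar sequence $x^j$ by

$$x^j_0=0,\qquad x^j_{k+1}=\theta\hat x^j_k+\mathbb I(k\ge j-1).$$

Then $x^j_k=0$ for $k<j$, $x^j_j=1$ and $x^j_{j+1}\ge1+\theta$. Lemma 1 applied to $x^j_k-1/(1-\theta)$ gives $x^j_k\ge(1-\theta^{3/2})/(1-\theta)$ for $k\ge j+2$. Hence $\inf_{k>j}x^j_k>1$.

Put $w^0\equiv1$ and $w^j=\hat x^j$. Suppose $w^{j-1}$ is realizable, and drive the scalar system $M=\theta$ with the input $1-\epsilon+2\epsilon w^{j-1}_k$. An $(\epsilon/4)$-orbit is zero at steps $1,\dots,j-1$, and has $1<x_j=1+O(\epsilon)$. For small $\epsilon$, Lemma 1 and induction show that it then stays above the threshold and within $O(\epsilon)$ of $x^j$. By Lemma 3, $w^j$ is realizable.

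If $x_0=0$ and $x$ is eventually constant, then $x_{k+1}-\theta\hat x_k$ is eventually constant. So $x$ is a finite combination of the $x^j$, and $\hat x$ is realizable. By uniform approximation, the same holds for every convergent $x$ with $x_0=0$.

Finally, let $o$ converge. Subtracting a constant, assume $o_0=0$. Define $x_0=0$ and $x_k=(o_k+\alpha_kx_{k-1})/(1+\alpha_k)$. Then $\hat x=o$, and $x$ converges because $\alpha_k/(1+\alpha_k)\le\frac12$.

(b) Let $N$ be a large odd multiple of the given period. Put $\omega=\pi/N$ and $\theta=\cos^2\omega\in\mathcal I$. We first find a periodic solution of

$$\bar u_{k+1}=\theta(2\bar x_k-\bar x_{k-1})+1-\theta,\qquad \bar x_{k+1}=\mathcal H_1(\bar u_{k+1}). \tag{9}$$

Without thresholding, the solution with values $-v$ and $0$ at times $-1$ and $0$ is

$$X_k(v)=1+\cos^k\!\omega\,\big(v\cot\omega\,\sin k\omega-\cos k\omega\big).$$

The value $v_1=X_N(v)=1+\cos^N\!\omega$ does not depend on $v$. Put $v_0=-X_{N-2}(-v_1)$. As $N\to\infty$ with $j$ fixed and $v$ bounded, $X_j(v)=jv+o(1)$ and $X_{N+j}(v)=2-jv+o(1)$. So $v_0,v_1\to2$, and:

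- $X_k(v_0)\ge v_0\cos^N\!\omega\to2$ for $1\le k\le N-1$, while $X_N(v_0)\to2$ and $X_{N+1}(v_0)\to0$;
- $X_1(-v_1)\to-2$, and $X_k(-v_1)\le2-2v_1\cos^{N+1}\!\omega\to-2$ for $2\le k\le N-2$, while $X_{N-1}(-v_1)\to0$.

Hence, for large $N$, the list

$$X_0(v_0),\dots,X_N(v_0),\ X_0(-v_1),\dots,X_{N-2}(-v_1)$$

is one period of a $2N$-periodic solution of (9). It is zeroed exactly at the times $0$ and $N+1$ modulo $2N$, and $|\bar u_k|\ne1$ for all $k$.

Fix a shift $j$. Put $x^*_0=0$ and $x^*_k=\bar x_{k+j}$ for $k\ge1$. This is an exact orbit of the system $M=\theta$ with input $b_k=\bar u_{k+j+1}-\theta\hat x^*_k$. The input tends to $1-\theta$, so it is realizable by (a).

As long as a $\zeta$-orbit is zeroed at the same steps as $x^*$, its deviation from $x^*$ obeys a linear recursion forced by the errors. If all momenta were one, the unforced recursion would annihilate every deviation within $4N$ steps, because $X_N(v)$ does not depend on $v$. Since $\alpha_k\to1$, the true $4N$-step transition matrices eventually have norm at most $\frac12$. So the deviation is uniformly $O(\zeta)$, and for small $\zeta$ the zeroed steps do remain the same. Thus $\hat x^*$ is realizable, and so is every shift of $\bar u$.

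Let $U(z)=\sum\bar u_kz^{-k}$ and $X(z)=\sum\bar x_kz^{-k}$, summed over one period. For $z^N=1$ with $z\ne1$, (9) gives

$$U(z)=\theta(2z^{-1}-z^{-2})X(z),\qquad X(z)-U(z)=r_0+r_{N+1}z^{-1}.$$

The two kicks are real. They are not both zero, since otherwise Lemma 1 would make $\bar x$ constant. As $N$ is odd, $z$ is not real, so $X(z)\ne U(z)$ and hence $U(z)\ne0$. Now $\sum_j\bar u_{k+j}z^{-j}=U(z)z^k$. So the shifts of $\bar u$, together with the constants, span all $N$-periodic sequences. ∎

**Proof of Lemma 5:** *Step 1: the system.* Put $\beta=1/(200a)$, $\eta=\beta^5$, $\kappa=1-\eta$, and

$$G=\frac12\begin{pmatrix}1&-\kappa\\-\kappa&1\end{pmatrix},\qquad B=\frac1{\sqrt{2(1-\kappa^2)}}\begin{pmatrix}1&\kappa\\\kappa&1\end{pmatrix},\qquad Z=\begin{pmatrix}I\\B\\B\end{pmatrix}.$$

Then $Z^\top Z=G^{-1}$. So $P=ZGZ^\top$ is an orthogonal projector of rank two, with leading $2\times2$ block $G$.

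The remaining parameters are chosen in this order:

1. $\epsilon\le1/100$ is small, depending on $\theta$.
2. $L$ is a large integer, $T=2L^2+1$ and $V=3/(2T)$. In particular $LV\le\epsilon/4$.
3. $\zeta$ is small, $k_0$ is large, and $D=\beta Vk_0/2$.
4. $k_1$ is large, and then $Y$ is large.

The *phase* of a step $k\ge k_0$ is $j=(k-k_0)\bmod T$. With a constant $R=R(\theta)$ specified below, let

$$c_k=\begin{cases}0&\text{in phase }j=0,\\ \epsilon-jV&\text{in phases }1\le j\le L,\\ R+3&\text{in all other phases, and for }k<k_0.\end{cases}$$

Put $p_k=(c_k,\,c_k+D)$ and $Y_k=Y\,\mathbb I(k\le k_1)$. Define $d_0=0$ and

$$d_k=\big(p_k,\ -\tfrac12B^{-1}p_k+Y_k\mathbf 1,\ -\tfrac12B^{-1}p_k-Y_k\mathbf 1\big)\in\ker P\qquad(k\ge1).$$

The input is $b_k=d_{k+1}-\theta\hat d_k$. It has the required form, because $d_k$ is eventually $T$-periodic, $T$ is odd and $\alpha_k\to1$.

Until Step 5 we modify (6) by thresholding only components 1 and 2. The residual $\rho_k=(I-P)x_k-d_k$ satisfies

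$$\rho_k=g_k+(I-P)r_k,\qquad\text{where }g_k=\theta\hat\rho_{k-1}+e_{k-1}.$$

By Lemma 1, $\|g_k\|$ is bounded by a constant depending only on $\theta$. This constant is $R$.

Call step $k$ *calm* if $\rho_{k-2}$, $\rho_{k-1}$ and $g_k$ have norm at most $\epsilon/10$. By Lemma 1 and the choice of $L$ and $\zeta$, a step is calm if the preceding $T-L-1$ steps had no kick.

Define the position $\sigma_k=(Px_k)[1,2]+(0,D)$ and the velocity $\nu_k=\sigma_k-\sigma_{k-1}$. For $i=1,2$:

$$\begin{aligned}u_k[i]&=\hat\sigma_{k-1}[i]+c_k+g_k[i],\\ x_k[i]&=\sigma_k[i]+c_k+\rho_k[i],\\ \nu_k&=\alpha_{k-1}\nu_{k-1}+G\,r_k[1,2].\end{aligned} \tag{10}$$

These equations are symmetric in the two components.

*Step 2: capture and release.* Suppose component 1 is zeroed at a calm step $k$ of phase $0$, with $\|\nu_{k-1}\|_\infty\le2V$. Suppose also that $\sigma_{k-1}[2]$ exceeds a large constant independent of $k_0$, so that component 2 is not zeroed during steps $k,\dots,k+L$. We claim that component 1 stays zero up to the *release time* $t=k+L$, and that:

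$$|\sigma_t[1]|\le0.02,\qquad |\nu_t[1]-V|\le V/100. \tag{11}$$

Put $U_j=u_{k+j}[1]$ and $\xi_j=\sigma_{k+j}[1]+\epsilon-jV$. Zeroing component 1 adds $-U_j/2$ to both $\sigma[1]$ and $\rho[1]$. Consider the linear recursion in which it is zeroed at each of these steps. For the moment, take momentum one and no errors after step $k$.

We have $|U_0|\le1$ and $\sigma_{k-1}[1]=U_0+O(\epsilon)$, where the implied constants depend only on $\theta$. Direct substitution gives

$$\xi_0=U_0/2+O(\epsilon),\qquad U_1=-\theta U_0+O(\epsilon),\qquad \xi_1=\theta U_0/2+O(\epsilon).$$

By (10), $\rho_k[1]=-\xi_0+\epsilon$ and $\rho_{k+j}[1]=-\xi_j$ for $j\ge1$. With $\vartheta=(1+\theta)/2$, it follows that

$$U_{j+1}=(1-\theta)(2\xi_j-\xi_{j-1}),\qquad \xi_{j+1}=\vartheta(2\xi_j-\xi_{j-1}).$$

These identities hold up to $O(\epsilon)$ for $j=1$, and exactly for $j\ge2$. Apply Lemma 1 to $\xi$ with parameter $\vartheta$. Since $E_1=\sqrt{1-\vartheta}\,|U_0|/2+O(\epsilon)$, for $j\ge2$ we obtain

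$$|\xi_j|\le\big(\tfrac12+O(\epsilon)\big)\vartheta^{(j-1)/2},\qquad |U_j|=\frac{1-\theta}{\vartheta}|\xi_j|\le\frac1{\sqrt2}+O(\epsilon).$$

So for small $\epsilon$, all $|U_j|$ with $j\ge1$ are below one by a fixed margin. Also $\sigma_t[1]=\xi_L-\epsilon+LV$ and $\nu_t[1]=V+\xi_L-\xi_{L-1}$. Since $\vartheta^{L/2}/V\to0$ as $L\to\infty$, (11) holds with a margin for large $L$.

Now $L$ is fixed. These finitely many inequalities persist for the true momenta and errors when $k_0$ is large and $\zeta$ is small. This proves the claim.

*Step 3: flight.* Put $s_k=(\sigma_k[1]+\sigma_k[2])/V$ and $q_k=s_k-s_{k-1}$. In Steps 3 and 4, $O(1)$ denotes a bound independent of $k_0$. We show that releases never stop, and that at each release time:

$$\frac\eta2\le q_t\le\frac\beta2,\qquad \frac{\beta^3}4t\le s_t\le\beta t,\qquad q_ts_t\ge\frac{\beta^6}4t. \tag{12}$$

There are no kicks before step $k_0$, and $u_{k_0}[1]=O(\zeta)$. So Step 2 applies at $k_0$. At the first release we have $\nu_t[2]=-\kappa\nu_t[1]$, so $q_t\in[0.99\eta,1.01\eta]$. Also $s_t=\beta k_0/2+O(1)$. Thus (12) holds there.

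Assume (11) and (12) at a release time $t$, say of component 1. By (5), the product of the momenta over the next $2\beta t$ steps is at least $1-2a\beta=0.99$. During these steps, until a component is next zeroed, $\sigma[1]$ increases and $\sigma[2]$ decreases at speeds in $[0.97V,1.01V]$.

Component 1 is not zeroed during this flight. For the rest of the current period, $c_k=R+3$ keeps it above the threshold. After that, every step is calm, $c_k\ge0$, and its position is at least $-0.02+0.97V(T-L)>1.4$.

Component 2 is still far above the threshold at the next step of phase $0$. Suppose it passes a step of phase $0$ with $u[2]\ge1$ and is not zeroed. Its position is then at least $1-\epsilon/10$. In phases $1,\dots,L$ we therefore have

$$u[2]\ge1+0.8\epsilon-2.01LV>1.$$

Up to and including the next step of phase $0$, its extrapolated position is at least $1-\epsilon/10-1.01TV>-0.6$. So $u[2]>1$ in the phases above $L$, and $u[2]>-1$ at the next step of phase $0$.

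Thus component 2 cannot jump across $[-1,1]$, and it can first be zeroed only in phase $0$. Since $2s_t\le2\beta t$ steps of free flight would take its position below $-0.6$, it is zeroed within that time. This happens at a calm step, after it has traveled a distance $Vs_t+O(1)$. Step 2 then applies with the components exchanged. The next release is at $t'=t+\Delta$, where

$$s_t/2\le\Delta\le2s_t\le t/100.$$

*Step 4: the bounds (12) persist.* Write $s,q$ for the values at $t$, and $s',q'$ for those at $t'$. By (5), the product $\Pi=\alpha_t\cdots\alpha_{t'-1}$ satisfies

$$1-\frac{a\Delta}t\le\Pi\le1-\frac{\Delta}{2at}.$$

Kicks to component 2 do not affect $\nu[1]+\kappa\nu[2]=Vq-\eta\nu[2]$. Hence

$$q'=\Pi q+\eta\,\frac{\nu_{t'}[2]-\Pi\nu_t[2]}V\in[\Pi q+\eta,\ \Pi q+3\eta].$$

Kicks occur only in the last $L+1$ steps before the release, and they change $s'$ by $O(1)$. Since $q\Delta\ge\beta^6t/8$ is large, we get $q\Delta/2\le s'-s\le2q\Delta$. Using $\Delta\ge s/2\ge\beta^3t/8$ and $a\beta=1/200$:

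$$\begin{aligned}
\eta\le q'&\le\frac\beta2-\frac{\beta^4}{32a}+3\beta^5\le\frac\beta2,\\
s'&\le\beta t+\beta\Delta=\beta t',\\
s'^2&\ge s^2+qs\Delta\ge\frac{\beta^6}{16}(t^2+4t\Delta)\ge\frac{\beta^6}{16}t'^2,\\
q's'&\ge(\Pi q+\eta)s\ge\frac{\beta^6}4(t-a\Delta)+\frac{\beta^5}2\Delta\ge\frac{\beta^6}4t'.
\end{aligned}$$

This is (12) at $t'$. For $t\le k\le t'$ we have $s_k\ge s-O(1)$. So $s_k\ge\beta^3k/8$ for all $k\ge k_0+L$. By (10), $x_k[1]+x_k[2]\ge V\beta^3k/8-O(1)$, which is the required growth.

*Step 5: removing the modification.* The first two components of the modified orbits do not depend on $k_1$ or $Y$. We have shown that $u_k[1]$ and $u_k[2]$ are always at least $-1$, and that their sum tends to infinity uniformly over orbits. The two remaining blocks of $u_k$ equal

$$B\,u_k[1,2]\pm Y_k\mathbf 1,$$

up to an error bounded independently of $k$, $k_1$, $Y$ and the orbit.

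The entries of $B$ are positive. So we can choose $k_1$ such that these four components exceed one for all $k>k_1$. We then choose $Y$ such that they exceed one in modulus for $1\le k\le k_1$. Thresholding never affects them, so the modified orbits are exactly the true ones. ∎

**Proof of Lemma 6:** Choose $N\ge3$ so large that $\omega=\pi/N$ satisfies $2\cos\omega\,\liminf\alpha_k>1$. For $1\le i,l\le N$ put

$$W_{il}=\cos\big(\omega(i-l)\big),\qquad S_k[i]=\operatorname{sgn}\sin\big(\omega(k-i+\tfrac12)\big).$$

Then $W$ is a Gram matrix, $S_0=-\mathbf 1$, and $S_{k+1}\ne S_k$. The product $W_{il}S_k[l]$ is $N$-periodic in $l$. Summing it over $k-N<l\le k$ gives

$$(WS_k)[i]=\frac{\sin\big(\omega(k-i+\frac12)\big)}{\sin(\omega/2)}.$$

Put $\psi=\omega(k-i+\frac32)$. Then $S_{k+1}[i]=\operatorname{sgn}\sin\psi$, and for $k\ge1$:

$$\sin(\omega/2)\,(W\hat S_k)[i]=\phi(\psi):=(1+\alpha_k)\sin(\psi-\omega)-\alpha_k\sin(\psi-2\omega).$$

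Using $\sin(5\omega/2)\le\frac53\sin(3\omega/2)$, we find

$$\phi(\omega/2)=(2\alpha_k\cos\omega-1)\sin(\omega/2),\qquad \phi(\pi-\omega/2)\ge\tfrac13\sin(3\omega/2).$$

A sinusoid that is positive at both ends of an interval shorter than $\pi$ is at least its smaller endpoint value throughout the interval. Also $\phi(\psi+\pi)=-\phi(\psi)$, and $\psi$ is an odd multiple of $\omega/2$. So for all $k$ from some $k_0\ge1$ on, $W\hat S_k$ has the signs of $S_{k+1}$, with a uniform margin.

Let $z_k=(\mathbf 1+S_k)/2$. For small $\epsilon$, take $\zeta=\epsilon^2$ and

$$M=\epsilon W+\epsilon^2I,\qquad b_k=\mathbf 1-\tfrac\epsilon2W\mathbf 1+2N\epsilon\,S_{k+1}\,\mathbb I(k<k_0).$$

This system is strict. If $\|x_j-z_j\|_\infty\le4N\epsilon$ for $j\le k$, then

$$u_{k+1}=\mathbf 1+\epsilon\Big(\tfrac12W\hat S_k+2NS_{k+1}\,\mathbb I(k<k_0)\Big)+O(\epsilon^2).$$

Since $\|W\hat S_k\|_\infty\le3N$, the bracket has the signs of $S_{k+1}$ for every $k$. Its entries have modulus between a positive constant and $3.5N$. Hence $x_{k+1}$ has the support of $z_{k+1}$, and $\|x_{k+1}-z_{k+1}\|_\infty\le4N\epsilon$. Induction completes the proof. ∎

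**Proof of Theorem 2:** Take $\mathcal I=(1-h,1)$ and $\theta\in\mathcal I$. By Lemma 4, the input of the system in Lemma 5 is realizable. Lemma 3 gives an admissible system with constant input, all of whose $\tilde\zeta$-orbits satisfy $\liminf\|x_k\|/k>0$. Append one uncoupled variable with matrix entry $1-h$ and input $0$. Call the resulting system $(\tilde M,\tilde b)$, and let $m$ be its dimension.

The matrix $I-\tilde M$ is positive semidefinite, with norm $h$ and rank $m-2$, and $\tilde b$ lies in its range. So we can write $I-\tilde M=A^\top A$ and $\tilde b=A^\top y$, with $A$ as in the statement.

Now run (3) with $(y',\lambda',\mu',x'_0)$, and divide the iterates by $\tau'=\sqrt{2\lambda'/\mu'}$. The rescaled iterates satisfy the recursion in (6) with

$$e_k=A^\top\Big[\Big(1-\frac1{\mu'}\Big)A\hat x_k+\frac{y'}{\mu'\tau'}-y\Big].$$

This error is orthogonal to $\ker A$. By (7), $A\hat x_k$ is uniformly bounded along $\tilde\zeta$-orbits. So for parameters near $(y,\frac12,1,0)$, induction on $k$ shows that the rescaled iterates form a $\tilde\zeta$-orbit. ∎

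**Proof of Theorem 3:** (i) Put $\delta_k=x_k-x_{k-1}$. Comparing $x_{k+1}$ with $x_k$ in (2), with $w=\hat x_k$, gives

$$F(x_k)-F(x_{k+1})\ge\frac\mu2\|\delta_{k+1}\|_M^2-\mu\alpha_k\,\delta_{k+1}^\top M\delta_k.$$

So the nonnegative quantity $\Phi_k=F(x_k)+\frac\mu4\|\delta_k\|_M^2$ satisfies

$$\Phi_k-\Phi_{k+1}\ge\frac\mu8\Big[(1+2\alpha_k)\|\delta_{k+1}-\delta_k\|_M^2+(1-2\alpha_k)\|\delta_{k+1}+\delta_k\|_M^2\Big].$$

Since $M\succ0$, it follows that $\delta_{k+1}-\delta_k\to0$. Hence $x_{k+n}-x_k=n\delta_k+o(1)$ for each fixed $n$. The iterates are bounded by Theorem 1, and $n$ is arbitrary, so $\delta_k\to0$. Nonzero components have modulus at least $\tau$, so the support is eventually a fixed set $S$.

From then on, (3) is the iteration without thresholding for the column submatrix $A_S$. By Lemma 1, the component orthogonal to $\ker A_S$ converges to the least squares solution of minimum norm. The increments of the component in $\ker A_S$ shrink by a factor of at least two at each step. So $x_k$ converges to a point that has support $S$ and minimizes $f$ among vectors supported in $S$. A nearby point either has the same support or pays an extra penalty of at least $\lambda$. Since $f$ is continuous, the limit is a local minimizer of $F$.

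(ii) Take $\mathcal I=(0,\epsilon_0)$ and combine Lemmas 6, 4(a) and 3. Append an uncoupled variable with matrix entry $0$ and input $0$, and factor as in the proof of Theorem 2. The resulting matrix $A$ is square, has norm one, and has condition number at most $(1-\epsilon_0)^{-1/2}$.

Here $P=0$, so by (7) the orbits themselves are uniformly bounded. A small change in $A$, as well as in $y,\lambda,\mu,x_0$, therefore produces only small errors in (6). The same induction shows that the rescaled iterates form a $\tilde\zeta$-orbit, and Lemma 6 gives the claim. ∎
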